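# On the risk hull method with noisy but ordered eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study projection estimators in the Gaussian inverse problem $Y=Af+\varepsilon\xi$, when the singular functions of $A$ are known and its singular values are observed with noise level $\sigma$. Both noise levels are known. If the singular values are non-increasing, we pool them by a modified isotonic regression. A risk hull rule then mimics the penalized known-operator oracle with leading constant $1+\gamma$, for every such spectrum and all $\varepsilon,\sigma>0$. The operator noise enters through one explicit term, which is locally unavoidable up to constants. For spectra of order $k^{-\beta}$, ordered or not, a version of the rule satisfies the oracle inequality of Marteau (2009) without its truncation terms and without the conditions $\sigma=O(\varepsilon)$ and $\alpha>1$. For ordered spectra of this order and hyperrectangles of smoothness $s<\beta$, the rule adaptively attains the minimax rate, whose $\sigma$-part is polynomially smaller than the usual $\sigma^{2s/\beta}$.

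*Keywords:* Oracle inequality; Risk hull; Noisy operator; Isotonic regression; Local minimax risk

**Contents.** 1. Introduction. 2. The risk hull method. 3. Theoretical results. 4. Technical lemmas. 5. Proofs of the main results.

## 1. Introduction

Consider a compact injective operator $A$ between two separable Hilbert spaces, and the observation
$$Y=Af+\varepsilon\xi,\tag{1.1}$$
where $\xi$ is a Gaussian white noise. A projection estimator of $f$ inverts $A$ on its first $N$ singular functions, and the bandwidth $N$ has to be selected from the data.

For known $A$, selection by unbiased risk estimation (URE) was analysed by Cavalier et al. (2002). Cavalier and Golubev (2006) stabilized it by risk hull minimization (RHM). Golubev (2010) extended this approach to arbitrary non-increasing spectra.

When $A$ is itself measured, a second noise level $\sigma$ appears; see Efromovich and Koltchinskii (2001), Hoffmann and Reiß (2008) or Delattre et al. (2012). With noisy singular values of order $k^{-\beta}$ and $\sigma=O(\varepsilon)$, oracle inequalities are due to Cavalier and Hengartner (2005) for URE and to Marteau (2009) for RHM. Johannes and Schwarz (2013) allow arbitrary noise levels and general decay, with bounds that hold up to multiplicative constants. They show that, on a Sobolev ball of smoothness $s$, the operator noise contributes $\sigma^{2\min(s,\beta)/\beta}$ to the minimax risk.

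In these last three papers, each singular value is estimated from a single observation, and frequencies where that observation falls below the noise level are discarded. However, the order of the singular values is often known, as it is for integration or for the heat equation. Neighbouring observations then carry information about each other, even below the noise level. To our knowledge, the effect of this information on the risk has not been determined.

We obtain three results.

1. For every non-increasing spectrum, RHM with pooled singular values satisfies an oracle inequality with leading constant $1+\gamma$ and a single operator term (Theorem 1). A local lower bound matches this term, with no logarithmic gap (Theorem 3).
2. Under polynomial decay, with or without ordering, a modified RHM rule satisfies the main inequality of Marteau (2009) with two residual terms and two assumptions removed (Theorem 2).
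3. Under polynomial decay and on hyperrectangles, ordering improves the minimax exponent of $\sigma$ for every $s<\beta$ (Corollary 1). For $\beta=1$ and $s=1/4$, for example, $\sigma^{1/2}$ becomes $\sigma$.

Section 2 defines the estimator and Section 3 states the results. The auxiliary lemmas are in Section 4 and the proofs in Section 5.

## 2. The risk hull method

### 2.1. Statement of the problem

Let $b=(b_k)_{k\ge1}$ be the positive, bounded sequence of singular values, and $\theta\in\ell^2$ the coefficients of $f$. We observe
$$y_k=b_k\theta_k+\varepsilon\xi_k,\qquad x_k=b_k+\sigma\zeta_k,\qquad k\ge1,\tag{2.1}$$
where all the $\xi_k,\zeta_k$ are independent $\mathcal N(0,1)$ variables and $\varepsilon,\sigma>0$ are known. Put $v_k=\varepsilon^2b_k^{-2}$ and, for $N\ge0$,
$$B_N=\sum_{k>N}\theta_k^2,\qquad S_N=\sum_{k\le N}v_k,\qquad \Sigma_N=\sum_{k\le N}v_k^2,\qquad \Delta_N=\max_{k\le N}v_k,$$
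with $\Delta_0=0$. If $b$ is known, the projection estimator with bandwidth $N$ has risk $B_N+S_N$.

### 2.2. Data-driven choices for the bandwidth

The RHM penalty is designed to dominate $\eta_N=\sum_{k\le N}v_k(\xi_k^2-1)$. Following Cavalier and Golubev (2006), Marteau (2009) uses
$$U_0(N)=\inf\{t>0:\mathbb E\,\eta_N\mathbf 1_{\{\eta_N\ge t\}}\le\varepsilon^2\}.$$
We use an explicit substitute which, like the penalty of Golubev (2010), comes from a Chernoff bound:
$$Q_N=\sqrt{2\Sigma_N\ell_N}+\Delta_N\ell_N,\qquad \ell_N=\log(e+\Sigma_N/\varepsilon^4).$$
Our benchmark is the penalized risk for the *known* operator,
$$R_\alpha(\theta,N)=B_N+S_N+(1+\alpha)Q_N.$$
We write $R^0_\alpha$ for the same quantity with $U_0(N)$ in place of $Q_N$.

### 2.3. Inverse problem with noisy operator

Polynomial decay refers to the condition
$$d_0k^{-\beta}\le b_k\le d_1k^{-\beta}\quad(k\ge1),\qquad \beta,d_0,d_1>0.\tag{P}$$
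Marteau (2009) substitutes $x_k$ for $b_k$ and restricts the bandwidth to lie before the first $k$ with $|x_k|\le\sigma\log^{3/2}(1/\sigma)$. Set $w=\sigma^2\|\theta\|^2/\varepsilon^2$. Under (P), for $\sigma=O(\varepsilon)$, $\alpha>1$ and small $\gamma$, his Theorem 1 bounds the risk by
$$(1+\varphi_\sigma(\gamma))\inf_NR_\alpha^0(\theta,N)+\frac{C\varepsilon^2(1+w)^{2\beta+1}}{\gamma^{4\beta+1}}+\frac{C\varepsilon^2}{\alpha-1}+\Gamma(\theta)+\Omega.\tag{2.2}$$
Here $\varphi_\sigma(\gamma)\to0$ as $\gamma,\sigma\to0$. The term $\Gamma(\theta)$ is the cost of the restriction on the bandwidth, and $\Omega$ comes from an exceptional event.

We distinguish two settings.

**Setting (O): $b$ is known to be non-increasing.** Let $\bar x_{i,j}$ be the average of $x_i,\dots,x_j$, and define
$$\hat b_k=\min_{1\le i\le k}\max\Big\{\frac{\sigma}{\sqrt{k-i+1}},\ \sup_{j\ge k}\bar x_{i,j}\Big\}.\tag{2.3}$$
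Without the first entry of the maximum, this is the min–max formula of isotonic regression (Robertson et al., 1988). The added floor depends on the length of the window. It makes division by $\hat b_k$ safe at all frequencies. The accuracy of $\hat b_k$ is described by
$$b_k^+=\min_{1\le i\le k}\Big\{b_i+\frac\sigma{\sqrt{k-i+1}}\Big\},\qquad b_k^-=\sup_{j\ge k}\Big\{b_j-\frac\sigma{\sqrt{j-k+1}}\Big\}.$$
The sequences $\hat b,b^+,b^-$ are non-increasing, and $0\le b_k^-\le b_k<b_k^+$.

**Setting (U): no order is assumed.** We keep only $i=j=k$ in these formulas. Thus $\hat b_k=\max(\sigma,x_k)$ and $b_k^\pm=b_k\pm\sigma$.

In both settings, put
$$\delta_k=b_k^+-b_k^-,\qquad \rho_k=\min\Big(1,\frac{\delta_k}{b_k}\Big),\qquad D(\theta,b)=\sum_{k\ge1}\theta_k^2\rho_k^2.\tag{2.4}$$
We always have $\delta_k\le2\sigma$, with equality in (U). In (O), $\delta_k$ can be as small as a multiple of $\sigma/\sqrt k$.

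A hat on $v,S,\Sigma,\Delta,\ell,Q$ or $\eta$ means that $b$ is replaced by $\hat b$. Let $N^\star$ be the smallest minimizer over all $N\ge0$ of
$$V(N)=-\sum_{k\le N}\hat b_k^{-2}y_k^2+2\hat S_N+(1+\alpha)\hat Q_N,$$
and define
$$\theta_k^\star=\hat b_k^{-1}y_k\mathbf 1_{\{k\le N^\star\}}.\tag{2.5}$$
There is no stopping rule. The almost sure existence of $N^\star$ is proved along with Theorems 1 and 2.

## 3. Theoretical results

### 3.1. Main results

**Theorem 1.** *Consider setting (O) and let $\alpha>1$. There is a constant $C$, depending only on $\alpha$, such that for every non-increasing positive sequence $b$, all $\theta\in\ell^2$, $\varepsilon,\sigma>0$ and $0<\gamma\le1$,*
$$\mathbb E\|\theta^\star-\theta\|^2\le(1+\gamma)\inf_NR_\alpha(\theta,N)+\frac C{\gamma^4}D(\theta,b)+\varepsilon^2e^{C/\gamma^2}.$$

No decay condition is needed, so severely ill-posed problems are included. Under (P), the last term can be reduced and the condition $\alpha>1$ dropped.

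**Theorem 2.** *Consider either setting, assume (P), and let $\alpha\ge-1$. There is a constant $C$, depending only on $\alpha,\beta,d_0,d_1$, such that for all $\theta\in\ell^2$, $\varepsilon,\sigma>0$ and $0<\gamma\le1$,*
$$\mathbb E\|\theta^\star-\theta\|^2\le(1+\gamma)\inf_NR_\alpha(\theta,N)+\frac{C\varepsilon^2}{\gamma^{4\beta+1}}+C\min\Big\{\frac{D(\theta,b)}{\gamma^4},\ \frac{\varepsilon^2w^{2\beta+1}}{\gamma^{4\beta+1}}\Big\}.$$

To compare with (2.2), normalize $b_1=1$. Under (P), Lemma 1 of Cavalier and Golubev (2006) states that
$$U_0(N)\ge\{2\Sigma_N\log(\Sigma_N/(2\pi\varepsilon^4))\}^{1/2}$$
for all $N$ beyond an index independent of $\varepsilon$. Consequently,
$$Q_N\le U_0(N)+C\varepsilon^2N^{2\beta+1/2}\le U_0(N)+\gamma S_N+C\varepsilon^2\gamma^{-4\beta-1},$$
and Theorem 2 also holds with $R_\alpha^0$ as benchmark. For each fixed $\alpha$, the second entry of the minimum therefore gives (2.2) for $\theta^\star$, without its last three terms and for every $\sigma$. The first entry contains the gain due to ordering.

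The next result shows that $D(\theta,b)$ cannot be improved. Let $\mathcal V(\theta,b)$ be the set of pairs $(\theta',b')$ such that, for all $k$,
$$b_k'\theta_k'=b_k\theta_k,\qquad \max(b_k^-,b_k/2)\le b_k'\le\min(b_k^+,2b_k),$$
where $b'$ is required to be non-increasing in setting (O).

**Theorem 3.** *There is an absolute constant $c>0$ such that, in either setting, for all admissible $b$, all $\theta\in\ell^2$ and all $\varepsilon,\sigma>0$,*
$$\inf_{\tilde\theta}\sup_{(\theta',b')\in\mathcal V(\theta,b)}\mathbb E_{\theta',b'}\|\tilde\theta-\theta'\|^2\ge c\,D(\theta,b),$$
*where the infimum is over all estimators. Moreover, $D(\theta',b')\le144\,D(\theta,b)$ on $\mathcal V(\theta,b)$.*

Hence the operator term of Theorem 1 matches the lower bound uniformly over the neighbourhood, up to a factor depending only on $\alpha$ and $\gamma$.

### 3.2. Rates of convergence

For $s>0$, let $\Theta_s=\{\theta:|\theta_k|\le k^{-s-1/2}\text{ for all }k\}$. Put $s_*=(2\beta-1)/3$ and
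$$\psi(\sigma)=\begin{cases}\sigma^2,&s>\beta,\\ \sigma^2\log(1/\sigma),&s=\beta,\\ \sigma^{2(s+1)/(\beta+1)},&s_*<s<\beta,\\ \sigma^{4/3}\log(1/\sigma),&s=s_*,\\ \sigma^{4s/(2\beta-1)},&s<s_*.\end{cases}$$

**Corollary 1.** *Let $0<\varepsilon,\sigma\le1/2$, $\alpha\ge-1$ and $d_1\ge4d_0$. The following statements hold with constants independent of $\varepsilon$ and $\sigma$.*

*(i) The minimax risk over $\theta\in\Theta_s$ and non-increasing $b$ satisfying (P) is of order*
$$\varepsilon^{4s/(2s+2\beta+1)}+\psi(\sigma).$$
*It is attained by $\theta^\star$, which does not use $s,\beta,d_0,d_1$.*

*(ii) If monotonicity is dropped and $s<\beta$, the same statement holds with $\sigma^{2s/\beta}$ in place of $\psi(\sigma)$.*

*(iii) If (P) holds and $0\le b_k-b_{k+1}\le d_2k^{-\beta-1}$, the upper bound in (i) also holds on the Sobolev ball $\sum k^{2s}\theta_k^2\le1$.*

For every $s<\beta$, the exponent in $\psi$ is strictly larger than $2s/\beta$. This is consistent with the lower bound of Johannes and Schwarz (2013), whose operator class imposes neither order nor regularity.

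As an illustration, take $b_k=1/k$ and $\theta_k=k^{-3/4}$. The oracle risk $\inf_N(B_N+S_N)$ is of order $\varepsilon^{2/7}$, and $D(\theta,b)$ is of order $\sigma$. Since $Q_N=o(S_N)$, Theorem 2 shows that the risk of $\theta^\star$ is at most $1+o(1)$ times the oracle risk whenever $\sigma=o(\varepsilon^{2/7})$. The stopping rule behind (2.2) acts at or before $\lceil1/\sigma\rceil$ with probability tending to one. That estimator therefore has risk at least $c\sigma^{1/2}$, and it loses even the oracle rate once $\sigma\gg\varepsilon^{4/7}$.

### 3.3. Conclusion

For an ordered spectrum, the cost of not knowing the operator is $D(\theta,b)$, up to constants. It depends on the local shape of the spectrum as well as on the ratios $\sigma/b_k$.

The results concern the modified rule (2.5), not the original estimator of Marteau (2009). Monotonicity is a real assumption, because the singular functions are labelled in advance, and we claim nothing for (2.3) when it fails. The constants and their dependence on $\gamma$ are not optimized. In particular, Theorem 2 does not recommend a small $\alpha$ in practice: our spectrum-free constants require $\alpha>1$.

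## 4. Technical lemmas

Below, $\|\cdot\|_p$ is the $L^p(\mathbb P)$ norm, and constants may change from line to line. Set
$$a_k=b_k/\hat b_k,\qquad e_k=(a_k-1)\theta_k,\qquad T_m=\sum_{k\le m}e_k^2.$$

The first bound of Lemma 1 uses the classical combination of the min–max formula with a maximal inequality, as in Zhang (2002); see also Yang and Barber (2019) for local bands. The second bound is the reason for the floor in (2.3).

**Lemma 1.** *In either setting, for $p\ge1$, $k\ge1$ and $\nu\in\{1,2,4\}$,*
$$\|\hat b_k-b_k\|_p\le C_p\delta_k,\qquad \|a_k\|_p\le C_p,\qquad \|a_k^\nu-1\|_p\le C_p\rho_k,$$
*where $C_p$ depends only on $p$. In particular, $\mathbb ET_m\le C\sum_{k\le m}\theta_k^2\rho_k^2$.*

**Proof.** Let $\bar Z_n$ be the running means of independent standard Gaussian variables. The maximal inequality for the martingale $\exp(\mu n\bar Z_n-n\mu^2/2)$ gives, for $\mu,h>0$,
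$$\mathbb P(\exists n\ge h:\bar Z_n\ge\mu)\le e^{-\mu^2h/2}.\tag{4.1}$$
We treat (O). For (U), take $i=j=k$ throughout. Let $t>1$.

Choose $i$ attaining $b_k^+$ and put $h=k-i+1$. Then $b_i+t\sigma/\sqrt h\le b_k+t\delta_k$. If $\hat b_k>b_k+t\delta_k$, some $j\ge k$ must therefore satisfy $\bar\zeta_{i,j}>t/\sqrt h$. By (4.1), this has probability at most $e^{-t^2/2}$.

Since $b_k^+>b_k$, there is also $j\ge k$ with $b_k-b_j+\sigma/\sqrt h\le\delta_k$, where now $h=j-k+1$. If $\hat b_k<b_k-t\delta_k$, some $i\le k$ satisfies $-\bar\zeta_{i,j}>t/\sqrt h$. The probability is again at most $e^{-t^2/2}$, and the first bound follows.

If $a_k>t$, some $i\le k$ satisfies both
$$k-i+1>t^2\sigma^2/b_k^2\qquad\text{and}\qquad \bar x_{i,k}<b_k/t.$$
The second condition implies $-\bar\zeta_{i,k}>b_k(1-1/t)/\sigma$. Thus (4.1) gives $\mathbb P(a_k>t)\le e^{-(t-1)^2/2}$, which proves the second bound.

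Finally, $|a_k-1|$ equals $a_k|\hat b_k-b_k|/b_k$ and is at most $1+a_k$. Also $|a_k^\nu-1|\le|a_k-1|(1+a_k)^3$. Hölder's inequality completes the proof. $\square$

The relative errors $\rho_k$ need not be monotone, since they can be large near a jump of $b$. The next lemma shows that such indices are few.

**Lemma 2.** *In setting (O), for $N\ge1$ and $0<u<1$,*
$$\#\{k\le N:\rho_k>u\}\le240\,\sigma^2b_N^{-2}u^{-3}.\tag{4.2}$$
*If $0<\gamma<1$ and $\rho_N\le\gamma^2$, then, with $C$ absolute,*
$$\sum_{k\le N}v_k^\nu\rho_k\le C\gamma\sum_{k\le N}v_k^\nu,\qquad\nu=0,1,2.\tag{4.3}$$

**Proof.** Fix $\lambda>0$ such that $J=\{k:\lambda\le b_k<2\lambda\}$ is non-empty. Put $k_0=\min J$ and $t=u\lambda$. An index $k\in J$ with $\rho_k>u$ has $\delta_k>t$, so we may assume $t<2\sigma$. Then $h=\lceil16\sigma^2/t^2\rceil\le20\sigma^2/t^2$. For $k\ge k_0+h-1$,
$$\delta_k\le b_{k-h+1}-b_{k+h-1}+t/2.$$
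By telescoping, the differences on the right sum to at most $2hb_{k_0}\le4h\lambda$. Hence the number of $k\in J$ with $\rho_k>u$ is at most
$$h+8h\lambda/t\le180\,\sigma^2\lambda^{-2}u^{-3}.$$
Summing over $\lambda=2^jb_N$, $j\ge0$, gives (4.2).

Now suppose $\rho_N\le\gamma^2$. Let $i$ attain $b_N^+$ and put $h=N-i+1$. Then $b_i\le2b_N$ and $\sigma^2\le\gamma^4hb_N^2$. The first fact gives $\sum_{k\le N}v_k^\nu\ge4^{-\nu}hv_N^\nu$. By the second and (4.2), at most $240\gamma h$ indices $k\le N$ have $\rho_k>\gamma$. Each of them contributes at most $v_N^\nu$ to the left side of (4.3). $\square$

**Lemma 3.** *For any positive sequence $(v_k)$ with $\Sigma_N\to\infty$ and any $\mu>0$,*
$$\mathbb E\sup_{m\ge0}\{\eta_m-(1+\mu)Q_m\}\le C_\mu\varepsilon^2,$$
*where $C_\mu$ depends only on $\mu$.*

**Proof.** As in Laurent and Massart (2000), for $n\ge1$ and $0<\lambda<1/(2\Delta_n)$,
$$\log\mathbb Ee^{\lambda\eta_n}\le\frac{\lambda^2\Sigma_n}{1-2\lambda\Delta_n}.$$
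Doob's inequality with $\lambda=\sqrt t/(\sqrt{\Sigma_n}+2\Delta_n\sqrt t)$ yields
$$\mathbb P\Big(\max_{m\le n}\eta_m\ge2\sqrt{\Sigma_nt}+2\Delta_nt\Big)\le e^{-t}.$$
Take $t=(1+\mu/2)\ell_n/2+u$ with $u\ge0$. The threshold is then at most $(1+\mu/2)Q_n+2\sqrt{\Sigma_n}(\sqrt u+u)$. Integrating, and using $\sqrt{\Sigma_n}\le\varepsilon^2e^{\ell_n/2}$ and $Q_n\le3\varepsilon^2e^{\ell_n}$, we obtain
$$\mathbb E\Big(\max_{m\le n}\eta_m-(1+\mu/2)Q_n\Big)_+\le4\varepsilon^2e^{-\mu\ell_n/4}\le4\varepsilon^2\min\{1,(3\varepsilon^2/Q_n)^{\mu/4}\}.$$

Put $\kappa=(1+\mu)/(1+\mu/2)$. For $j\ge0$, group the indices $m$ with $\kappa^j\le Q_m/\varepsilon^2<\kappa^{j+1}$. If $n$ is the last index of a group, then $(1+\mu)Q_m\ge(1+\mu/2)Q_n$ throughout that group. Its contribution is thus at most $4\varepsilon^2(3\kappa^{-j})^{\mu/4}$, which is summable in $j$. The indices with $Q_m<\varepsilon^2$ contribute at most $(5+\mu/2)\varepsilon^2$. $\square$

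The next lemma is the selection inequality. Its cross-term estimates play the same role as those of Cavalier and Golubev (2006) and Golubev (2010) for a known operator.

**Lemma 4.** *Consider either setting, $\alpha\ge-1$ and $0<\gamma\le1/16$. Let $(\omega_k)_{k\ge1}$ be positive, non-decreasing and measurable with respect to $x$, with $\mathbb E(\hat v_k/\omega_k)\le K$ for all $k$. Put $\omega_0=0$, $P_m=(1+\alpha)\hat Q_m$ and*
$$\Pi=\sup_{m\ge0}\big\{2(\hat\eta_m)_+-P_m-\gamma\hat S_m+\gamma^{-1}(\omega_m+6T_m)\big\}.$$
*If $\mathbb E\Pi<\infty$, then $N^\star$ exists almost surely and, for every deterministic $N\ge0$,*
$$(1-8\gamma)\mathbb E\|\theta^\star-\theta\|^2\le(1+\gamma+16K\gamma)B_N+\mathbb E(\hat S_N+P_N)+\frac{4\Delta_N+2\mathbb ET_N}\gamma+\mathbb E\Pi.$$

**Proof.** Let $r_k=y_k/\hat b_k-\theta_k=e_k+\hat v_k^{1/2}\xi_k$, and define
$$L_m=B_m+\sum_{k\le m}r_k^2,\qquad F_m=\sum_{k\le m}\theta_kr_k,\qquad G_m=\sum_{k\le m}(r_k^2-\hat v_k).$$
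Then $L_m$ is the loss at bandwidth $m$, and $V(m)+\|\theta\|^2=L_m-2F_m-2G_m+P_m$. Therefore
$$L_m=V(m)-V(N)+L_N+P_N-2G_N+2(F_m-F_N)+2G_m-P_m.\tag{4.4}$$

*The quadratic term.* Put $A_m=\sum_{k\le m}\hat v_k\xi_k^2=\hat S_m+\hat\eta_m$, so that $A_m\le2L_m+2T_m$. Expanding $r_k^2$ gives
$$2G_m\le2\hat\eta_m+(2+4/\gamma)T_m+\gamma A_m.$$
Writing $\gamma A_m=3\gamma A_m-2\gamma(\hat S_m+\hat\eta_m)$, we get
$$2G_m\le2(\hat\eta_m)_+-2\gamma\hat S_m+6\gamma L_m+5T_m/\gamma.\tag{4.5}$$

*The linear term.* With $M_m=\sum_{k\le m}\theta_k\hat v_k^{1/2}\xi_k$,
$$2(F_m-F_N)\le\gamma(B_N+L_m)+\gamma^{-1}(T_N+T_m)+2(M_m-M_N).\tag{4.6}$$
Let $Z_1=\sup_{m>N}|M_m-M_N|/\sqrt{\omega_m}$. Summation by parts shows that
$$Z_1\le2\sup_{m>N}\Big|\sum_{N<k\le m}\theta_k(\hat v_k/\omega_k)^{1/2}\xi_k\Big|.$$
Doob's inequality, conditionally on $x$, gives $\mathbb EZ_1^2\le16KB_N$. For $m>N$,
$$2(M_m-M_N)\le\gamma Z_1^2+\omega_m/\gamma.\tag{4.7}$$

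If $N=0$, set $Z_2=0$. Otherwise let $\lambda=\gamma/(2\Delta_N)$ and
$$Z_2=\max_{0\le m\le N}\Big\{2(M_m-M_N)-\lambda\sum_{m<k\le N}\theta_k^2\hat v_k\Big\}\ge0.$$
The exponential martingale run backwards from $N$ gives $\mathbb P(Z_2>t\mid x)\le e^{-\lambda t/2}$. Thus $\mathbb EZ_2\le4\Delta_N/\gamma$. Since $\theta_k^2\hat v_k=v_k(\theta_k+e_k)^2$, we have for $m\le N$
$$2(M_m-M_N)\le Z_2+\gamma(L_m+T_N).\tag{4.8}$$

Combining (4.4)–(4.8), we find for all $m$
$$(1-8\gamma)L_m+\gamma\hat S_m\le V(m)-V(N)+\Xi+\Pi,$$
where
$$\Xi=L_N+P_N-2G_N+\gamma(B_N+Z_1^2)+Z_2+2T_N/\gamma.$$
Almost surely $\hat S_m\to\infty$. In (O) this holds because $\hat v_k\ge\hat v_1$, and in (U) because $b$ is bounded and $\zeta_k\le0$ infinitely often. Hence $V(m)\to\infty$ and $N^\star$ exists. Take $m=N^\star$, so that $V(m)\le V(N)$, and use $\mathbb E(L_N-2G_N)=B_N+\mathbb E\hat S_N-\mathbb ET_N$. $\square$

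**Lemma 5.** *Assume (P). Put $\tilde b_k=\max(k^{-\beta},\sigma/\sqrt k)$ in (O), $\tilde b_k=\max(k^{-\beta},\sigma)$ in (U), and $\omega_k=\varepsilon^2\tilde b_k^{-2}$, with $\omega_0=0$. For all $p\ge1$,*
$$\|\hat v_k/\omega_k\|_p+\|\omega_k/\hat v_k\|_p\le C_p.\tag{4.9}$$
*Let $w_0\ge0$, and let $W\ge0$ be a random variable with $\|W\|_p\le c_pw_0$ for all $p\ge1$. Then, for $0<\gamma\le1$,*
$$\mathbb E\sup_{m\ge0}\big\{2(\hat\eta_m)_++\gamma^{-1}(1+W)\omega_m-\gamma\hat S_m\big\}\le\frac{C\varepsilon^2(1+w_0)^{2\beta+1}}{\gamma^{4\beta+1}}.\tag{4.10}$$
*The constants depend only on $\beta,d_0,d_1$ and on $p$ or $(c_p)$, respectively.*

**Proof.** The floor in the definition of $\hat b_k$ gives $\tilde b_k/\hat b_k\le\max(1,a_k/d_0)$. Also $\delta_k\le C\tilde b_k$. This is clear in (U), and in (O) it follows from $\delta_k\le b_k^+\le b_{\lceil k/2\rceil}+\sigma\sqrt{2/k}$. Lemma 1 now yields (4.9).

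The sequence $\omega$ is non-decreasing, with $\omega_{2n}\le C\omega_n$ and $\omega_n\le\varepsilon^2n^{2\beta}$. For $n=1,2,4,\dots$, set
$$\Lambda_n=2\max_{m\le2n}|\hat\eta_m|+\gamma^{-1}(1+W)\omega_{2n}.$$
The supremum in (4.10) is at most $\sum_n(\Lambda_n-\gamma\hat S_n)_+$. Put $n_*=(1+w_0)/\gamma^2$. The inequalities of Doob, Burkholder and Minkowski, with (4.9), give
$$\|\Lambda_n\|_p\le C_p\omega_n(\sqrt n+\gamma n_*)\le C_p\gamma\omega_n(\sqrt{nn_*}+n_*).$$
The arithmetic–harmonic mean inequality on $n/2<k\le n$, with (4.9), gives $\|1/\hat S_n\|_p\le C_p/(n\omega_n)$.

For $n\le n_*$, we use $\mathbb E\Lambda_n\le C\varepsilon^2\gamma n_*n^{2\beta}$. For $n>n_*$, take $q=4\beta+2$. By Cauchy–Schwarz,
$$\mathbb E(\Lambda_n-\gamma\hat S_n)_+\le\mathbb E\frac{\Lambda_n^{q+1}}{(\gamma\hat S_n)^q}\le C\varepsilon^2\gamma n_*^{2\beta+1}(n_*/n)^{1/2}.$$
Both dyadic sums are at most $C\varepsilon^2\gamma n_*^{2\beta+1}$, which is (4.10). $\square$

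## 5. Proofs of the main results

Write $D=D(\theta,b)$. For Theorems 1 and 2, it suffices to take $\gamma\le1/16$ and obtain the leading constant $1+C\gamma$, since $\gamma$ can then be rescaled.

Let $N_0$ minimize $R_\alpha(\theta,\cdot)$. Let $N_1$ be the largest $k\le N_0$ with $\rho_k\le\gamma^2$, or $0$ if there is none. Since $S_N$ and $Q_N$ are non-decreasing,
$$R_\alpha(\theta,N_1)\le R_\alpha(\theta,N_0)+\sum_{N_1<k\le N_0}\theta_k^2\le R_\alpha(\theta,N_0)+\gamma^{-4}D.\tag{5.1}$$

### 5.1. Proof of Theorem 1

For any positive sequence $(v_k)$ and any $\kappa>0$,
$$\kappa\Delta_m\le Q_m+\varepsilon^2e^\kappa.\tag{5.2}$$
Indeed, either $\ell_m\ge\kappa$, or $\Delta_m\le\sqrt{\Sigma_m}\le\varepsilon^2e^{\kappa/2}$.

Apply Lemma 4 with $\omega_k=\hat v_k=\hat\Delta_k$ and $K=1$. Put $\mu=(\alpha-1)/4$, so that $1+\alpha=2(1+\mu)+2\mu$. Then
$$\Pi\le2\sup_m\{\hat\eta_m-(1+\mu)\hat Q_m\}+\sup_m\{\hat\Delta_m/\gamma-2\mu\hat Q_m\}+6T_\infty/\gamma.$$
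We bound these three terms by Lemma 3 conditionally on $x$, by (5.2) with $\kappa=1/(2\mu\gamma)$, and by Lemma 1. This gives
$$\mathbb E\Pi\le\varepsilon^2e^{C/\gamma}+CD/\gamma.$$

Take $N=N_1$. We claim that
$$\mathbb E(\hat S_N+P_N)\le(1+C\gamma)\{S_N+(1+\alpha)Q_N\}.$$
This is trivial if $N=0$. Otherwise, Lemma 1 and (4.3) give $\mathbb E\hat S_N\le(1+C\gamma)S_N$. They also give $\|X-1\|_2\le C\gamma$ for $X=\max(1,\hat\Sigma_N/\Sigma_N,a_N^2)$. Since $\hat\Delta_N=a_N^2\Delta_N$ and $\hat\ell_N\le\ell_N+\log X\le X\ell_N$, we have $\hat Q_N\le X^2Q_N$. The claim follows.

Finally, $\mathbb ET_N\le CD$, and (5.2) gives $\Delta_N/\gamma\le\gamma Q_N+\varepsilon^2e^{1/\gamma^2}$. Lemma 4 and (5.1) complete the proof. $\square$

### 5.2. Proof of Theorem 2

Under (P), for $N\ge1$,
$$\Delta_N\asymp\varepsilon^2N^{2\beta},\quad S_N\asymp N\Delta_N,\quad \Sigma_N\asymp N\Delta_N^2,\quad \ell_N\le C\log(eN),\quad Q_N\le CS_N.$$
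Distinguishing $N\ge\lambda/\gamma$ from $N<\lambda/\gamma$, we get for every $\lambda>0$
$$\lambda\Delta_N\le C\gamma S_N+C\varepsilon^2\lambda^{2\beta+1}\gamma^{-2\beta}.\tag{5.3}$$

Let $X=\max(1,\hat\Sigma_N/\Sigma_N)$, so that $\hat Q_N\le XQ_N+X\hat\Delta_N\ell_N$. By Lemma 1,
$$\mathbb E\hat S_N\le S_N+C\Delta_N\sum_{k\le N}\rho_k,\qquad \|X-1\|_2\le\frac CN\sum_{k\le N}\rho_k,$$
and $\|\hat\Delta_N\|_2\le(\sum_{k\le N}\mathbb E\hat v_k^4)^{1/4}\le CN^{1/4}\Delta_N$. Moreover, $N^{1/4}\ell_N\le C\sqrt N\le C(\gamma N+1/\gamma)$.

We insert these bounds in Lemma 4, with the weights of Lemma 5. Provided $\mathbb E\Pi<\infty$, for every $N\ge0$,
$$\mathbb E\|\theta^\star-\theta\|^2\le(1+C\gamma)R_\alpha(\theta,N)+C\Delta_N\Big(\frac1\gamma+\sum_{k\le N}\rho_k\Big)+\frac C\gamma\sum_{k\le N}\theta_k^2\rho_k^2+2\,\mathbb E\Pi.\tag{5.4}$$

*First entry of the minimum.* Using $P_m\ge0$, $T_m\le T_\infty$ and Lemma 5 with $W=0$, we get
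$$\mathbb E\Pi\le C\varepsilon^2\gamma^{-4\beta-1}+CD/\gamma.$$
Take $N=N_1$. Then $\sum_{k\le N}\rho_k\le C\gamma N$. In (O) this is (4.3), and in (U) it follows from $\rho_k\le(d_1/d_0)\rho_N$ for $k\le N$. We conclude by (5.1), (5.4) and (5.3) with $\lambda=1/\gamma$.

*Second entry of the minimum.* Since $e_k^2=\varepsilon^{-2}\theta_k^2(\hat b_k-b_k)^2\hat v_k$, we have $6T_m\le W\omega_m$, where
$$W=6\varepsilon^{-2}\sum_{k\ge1}\theta_k^2(\hat b_k-b_k)^2\hat v_k/\omega_k.$$
Lemma 1, (4.9) and $\delta_k\le2\sigma$ give $\|W\|_p\le C_pw$. Hence Lemma 5 yields
$$\mathbb E\Pi\le C\varepsilon^2(1+w)^{2\beta+1}\gamma^{-4\beta-1}.$$
Take $N=N_0$. Then $S_N\le R_\alpha(\theta,0)=\|\theta\|^2$. As $\rho_k^2\le4\sigma^2v_k/\varepsilon^2$,
$$\sum_{k\le N}\rho_k\le2\sqrt{Nw}\le\gamma N+w/\gamma,\qquad \sum_{k\le N}\theta_k^2\rho_k^2\le4w\Delta_N.$$
We conclude by (5.4) and (5.3) with $\lambda=(1+w)/\gamma$. $\square$

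### 5.3. Proof of Theorem 3

We perturb $b$ while keeping $(b_k\theta_k)$ fixed, as in Johannes and Schwarz (2013), and apply Assouad's method. The difficulty is to build one hypercube of *monotone* sequences that captures every $\rho_k$ at once. For related local lower bounds in isotonic regression, see Cai et al. (2013) and Chatterjee et al. (2015).

Every integer interval $[i,j]$ has a midpoint $m$ such that
$$(m-i+1)^{-1/2}+(j-m+1)^{-1/2}\le3(j-i+1)^{-1/2}.\tag{5.5}$$
Put
$$\overline b_k=\min(b_k^+,2b_k),\quad \underline b_k=\max(b_k^-,b_k/2),\quad g_k=\overline b_k-\underline b_k,\quad z_k=(\overline b_k+\underline b_k)/2.$$
Then $g_k\ge\min(\delta_k,b_k/2)\ge b_k\rho_k/2>0$.

*Construction of the blocks.* In (O), the sequences $\overline b,\underline b,z$ are non-increasing. Starting from $i=1$, form the block
$$I=\{j\ge i:z_j\ge z_i-g_i/8\}.$$
For $j\in I$, the non-negative numbers $\overline b_i-\overline b_j$ and $\underline b_i-\underline b_j$ sum to at most $g_i/4$. It follows that $g_j\le5g_i/4$, and that both $z_i$ and $z_i-g_i/8$ belong to $[\underline b_j,\overline b_j]$. Using the midpoint of $[i,j]$ in the definitions of $b_j^+$ and $b_i^-$, we also get
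$$3g_i/4\le\overline b_j-\underline b_i\le b_j^+-b_i^-\le3\sigma(j-i+1)^{-1/2}.$$
Thus $I$ is a finite interval and
$$|I|\,g_i^2\le16\sigma^2.\tag{5.6}$$
Repeating from the next index partitions the positive integers. In (U), we use singleton blocks, for which (5.6) and the preceding inclusions are immediate.

*The hypercube.* On each block, let $b'$ be constant and equal to $z_i$ or $z_i-g_i/8$, according to independent fair coins. Set $\theta_k'=b_k\theta_k/b_k'$. In (O), the lower value on a block exceeds the upper value on the next one, so $b'$ is non-increasing. In both settings, therefore, $(\theta',b')\in\mathcal V(\theta,b)$.

Changing the coin of $I$ leaves the law of $y$ unchanged. By (5.6), it shifts the mean of $x$ by a vector of norm at most $\sigma/2$. The two laws of the data are thus at total variation distance at most $1/4$. For $k\in I$, the two values of $\theta_k'$ differ by at least
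$$\frac{|\theta_k|g_i}{32b_k}\ge\frac{|\theta_k|g_k}{40b_k}\ge\frac{|\theta_k|\rho_k}{80}.$$
Conditionally on the other coins, the two-point inequality bounds the Bayes risk on $I$ from below by $\frac14\cdot\frac34\sum_{k\in I}(\theta_k\rho_k/80)^2$. Summing over the blocks proves the lower bound.

*Stability of $D$.* Let $(\theta',b')\in\mathcal V(\theta,b)$, and mark with a prime the quantities built from $b'$. In (O), for $i\le k$ and $m$ the midpoint of $[i,k]$,
$$(b')_k^+\le b_m^++\frac\sigma{\sqrt{k-m+1}}\le b_i+\frac{3\sigma}{\sqrt{k-i+1}}.$$
Hence $(b')_k^+-b_k\le3(b_k^+-b_k)$. Symmetrically, $b_k-(b')_k^-\le3(b_k-b_k^-)$. So $\delta_k'\le3\delta_k$, which is also trivially true in (U). Therefore $\rho_k'\le6\rho_k$. Since $|\theta_k'|\le2|\theta_k|$, we obtain $D(\theta',b')\le144D$. $\square$

### 5.4. Proof of Corollary 1

(i) Define
$$\pi_n=\min\{1,\ \sigma^2n^{2\beta},\ (\sigma^2n^{2\beta-1})^{2/3}\}.$$
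The second entry is the smallest for $n\le\sigma^{-1/(\beta+1)}$. After that, the third is the smallest, up to $n=\sigma^{-2/(2\beta-1)}$ if $\beta>1/2$ and forever otherwise. On the remaining range $\pi_n=1$. Summing the corresponding geometric series gives
$$\sum_{n=1,2,4,\dots}n^{-2s}\pi_n\asymp\sum_{k\ge1}k^{-2s-1}\pi_k\asymp\psi(\sigma).\tag{5.7}$$

For the upper bound, (4.2) yields
$$\sum_{k\le n}\rho_k^2\le\int_0^12u\min\{n,C\sigma^2n^{2\beta}u^{-3}\}\,du\le Cn(\sigma^2n^{2\beta-1})^{2/3}.$$
Together with $\rho_k\le\min(1,2\sigma/b_k)$, this gives $\sum_{k\le n}\rho_k^2\le Cn\pi_n$. A dyadic decomposition and (5.7) show that $D\le C\psi(\sigma)$ on $\Theta_s$. Moreover,
$$\inf_NR_\alpha(\theta,N)\le C\inf_{N\ge1}(N^{-2s}+\varepsilon^2N^{2\beta+1})\le C\varepsilon^{4s/(2s+2\beta+1)}.\tag{5.8}$$
It remains to apply Theorem 2 with $\gamma=1$.

For the lower bound, take $b_k=2d_0k^{-\beta}$ and $\theta_k=k^{-s-1/2}/2$. Then $\mathcal V(\theta,b)$ lies in the parameter class. By convexity, $b_{k-h+1}-b_k\ge\beta(h-1)b_k/k$ for $1\le h\le k$. Separating $h=1$ from $h\ge2$, we get
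$$\delta_k\ge b_k^+-b_k\ge c\min\{\sigma,(\sigma^2b_k/k)^{1/3}\}.$$
Thus $\rho_k^2\ge c\pi_k$, and Theorem 3 with (5.7) gives the lower bound $c\psi(\sigma)$. Next, keep $b$ fixed and put independent random signs on $\theta_k=\pm\min(k^{-s-1/2},v_k^{1/2})$. The coordinatewise two-point bound gives the risk at least
$$c\sum_k\min(k^{-2s-1},v_k)\ge c\,\varepsilon^{4s/(2s+2\beta+1)}.$$

(ii) In setting (U), $\rho_k^2\asymp\min(1,\sigma^2k^{2\beta})$. For $s<\beta$, this gives $\sum_kk^{-2s-1}\rho_k^2\asymp\sigma^{2s/\beta}$. Theorems 2 and 3 then apply as in (i).

(iii) Put $q=\sigma^2k^{2\beta-1}$. If $q\le1/8$, take $h=\lceil kq^{1/3}\rceil$, so that $h-1<k/2$. Then
$$\delta_k\le b_{k-h+1}-b_{k+h-1}+2\sigma/\sqrt h\le Ck^{-\beta}q^{1/3}.$$
With $\rho_k\le\min(1,2\sigma/b_k)$, this shows that $\rho_k^2\le C\pi_k$ for all $k$. On the Sobolev ball we therefore have $D\le C\sup_kk^{-2s}\pi_k\le C\psi(\sigma)$, and (5.8) still holds. Theorem 2 completes the proof. $\square$
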